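# A Nearly Tight Lower Bound on Pre-Conditioned Projections in Randomized Algorithms for Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pre-conditioned CQ algorithms access the set $C$ only through projections in metrics of their own choosing. We study how many such projections are unavoidable. Let $A=I$ and $Q=\mathbb R^m_+$, let $R$ bound the norm of some solution, and suppose that $m$ is large and $m\le R/\varepsilon\le e^{\sqrt m}$. We construct a random closed convex set $C$ on which every algorithm, randomized or not, needs at least a constant times $\sqrt m\,\ln(R/\varepsilon)/\ln^4m$ projections to reach accuracy $\varepsilon$ with probability above $1/10$. The projections are exact, and the pre-conditioner may be a different positive-definite matrix at every step. A deterministic path-following scheme uses $O(\sqrt m\,\ln(R/\varepsilon))$ projections in the same range. Hence the interior-point iteration count is optimal in this model up to a power of $\ln m$. The hard sets are not affine, so the result concerns general convex $C$ and is not a lower bound for linear programming.

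**Keywords:** split feasibility problem; pre-conditioning; CQ algorithm; randomized algorithms; oracle complexity

**MSC:** 47J25; 90C25; 90C51; 68Q17

## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Omega=\{x\in C:Ax\in Q\}.$$
With $U(x)=\frac12\|(I-P_Q)Ax\|^2$, the CQ algorithm of Byrne [2] reads
$$x_{n+1}=P_C(x_n-\Gamma\nabla U(x_n)).$$
López et al. [3] chose the stepsize without using $\|A\|$. Altıparmak et al. [4] used the projection $P_C^B$ in the metric of a pre-conditioner $B$, at least twice per iteration. Zhang and Ma [5] added two inertial points $v_n,s_n$ and reduced the cost to one such projection:
$$y_n=P_C^B\big(v_n-\Gamma_nB^{-1}\nabla U(v_n)\big),\qquad x_{n+1}=(1-\alpha_n)s_n+\alpha_n\big(y_n-\gamma_nB^{-1}\nabla U(y_n)\big).\tag{1}$$
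Their theorem concerns weak convergence. The purpose of these modifications is quantitative, however: to solve the SFP with few projections onto $C$.

**Question:** If the pre-conditioners, inertial terms and stepsizes may be chosen in any way, including at random, how many projections $P_C^B$ does the SFP require?

Interior-point theory suggests an answer when $Q$ is given by $m$ inequalities. Path following takes $O(\sqrt m)$ steps per digit of accuracy [6,7], and it extends to composite problems through variable-metric proximal steps [8]. The lower bounds in [10,11] concern methods that stay near a central path, and they do not exclude other methods. Randomization also has to be considered, since it is an ingredient of the improved method of Lee and Sidford [9].

Lower bounds for randomized algorithms are known for Euclidean proximal oracles [12], matrix–vector products [13] and linear minimization oracles [14]. They do not cover $P_C^B$, which solves an arbitrarily ill-conditioned quadratic program over $C$ in one call. We know of no earlier lower bound near $\sqrt m$ per digit for unrestricted randomized methods with this oracle.

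Our results are the following.

- For $A=I$, $Q=\mathbb R^m_+$, large $m$ and $m\le R/\varepsilon\le e^{\sqrt m}$, every randomized method needs order $\sqrt m\ln(R/\varepsilon)/\ln^4m$ projections on some closed convex set $C$ (Theorem 1). This is the main result.
- An analogous bound holds for minimizing a convex function over an orthant with variable-metric proximal steps (Corollary 1).
- An adaptation of standard path following matches Theorem 1 up to the factor $\ln^4m$ (Theorem 2).

The construction uses a hidden chain with decreasing offsets, an idea of Nemirovski [15]. Hiding a chain of length about $\sqrt m$ behind a curved function is related to the wall function of Bubeck et al. [16]. Those works treat local oracles and hide the chain by a random rotation. Here the oracle is global and the chain must be aligned with a known orthant. This requires two further arguments. Proposition 1 shows that a quadratic form is stopped by a fresh link of the chain with constant probability. Proposition 2 controls the rare queries that reveal distant links.

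Section 2 fixes the model and collects some tools. Section 3 proves the lower bound, and Section 4 gives the matching algorithm.

## 2. Preliminaries

We write $e_l$ for the coordinate vectors, $\mathbf 1_S$ for the indicator vector of $S$, and $\eta_S$ for the restriction of $\eta$ to $S$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. A prime marks a second copy of an object and never a derivative.

A *pre-conditioner* is a bounded self-adjoint operator $B$ with $B\succeq\lambda I$ for some $\lambda>0$. Put $\|x\|_B^2=\langle x,Bx\rangle$ and $P_C^B(w)=\operatorname{argmin}_{p\in C}\|p-w\|_B$. The following characterization is standard.

**Lemma 1.** *We have $p=P_C^B(w)$ if and only if $p\in C$ and $\langle B(w-p),z-p\rangle\le0$ for all $z\in C$.*

**Definition 1.** A *projection method* knows $A$, $Q$, an accuracy $\varepsilon$, and a number $R\ge\operatorname{dist}(0,\Omega)$. It learns about $C$ only by choosing pairs $(B,w)$ and receiving $P_C^B(w)$. Its choices and its output are arbitrary measurable functions of the earlier answers and a random seed. A point $x$ is an *$\varepsilon$-solution* if $\operatorname{dist}(x,C)\le\varepsilon$ and $\operatorname{dist}(Ax,Q)\le\varepsilon$.

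Operations with $A$ and $Q$ are free. Thus (1) is a projection method under every parameter rule based on the observed iterates.

Our hard sets are epigraphs. Write points of $\mathbb R^m$ as $p=(x,h)$ with $x\in\mathbb R^{m-1}$, and identify $x$ with $(x,0)$.

**Definition 2.** Let $f:\mathbb R^{m-1}\to\mathbb R$ be convex. A *clamped query* is a triple $(B,w,\mathcal I)$. Here $\mathcal I\subset[0,\infty)$ is a closed interval with endpoints $\mu_1\le\mu_2\le\infty$, and $B$ is a pre-conditioner with no eigenvalue in $(\mu_1,\mu_2)$. The answer consists of the minimizer $p=(x,h)$ of
$$\tfrac12\|p-w\|_B^2+\sup_{\mu\in\mathcal I}\mu\,(f(x)-h)$$
and the number $v=f(x)-h$.

By the subdifferential chain rule, $p$ is this minimizer exactly when there are $\mu$ and $g$ with
$$B(w-p)=\mu\,(g,-1),\qquad g\in\partial f(x),\qquad \mu\in\operatorname*{argmax}_{\tilde\mu\in\mathcal I}\tilde\mu v.\tag{2}$$
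The same conditions with $\mathcal I=[0,\infty)$ describe $P^B_{\operatorname{epi}f}(w)$.

**Lemma 2.** *(i) Let $(p,\mu,g)$ and $(p',\mu',g')$ satisfy (2) for the same clamped query and for convex functions $f$ and $f'$, respectively. Put*
$$G=f'(x')-f(x)-\langle g,x'-x\rangle,\qquad G'=f(x)-f'(x')-\langle g',x-x'\rangle .$$
*Then $\min\{G,G'\}\le0$.*

*(ii) The point $P^B_{\operatorname{epi}f}(w)$ can be obtained as the answer to the last of at most $1+\log_2(m+1)$ clamped queries.*

**Proof.** Subtract two copies of the first equation in (2) and take the inner product with $p-p'$. This gives
$$\mu G+\mu'G'+(\mu-\mu')(v-v')=-\|p-p'\|_B^2.\tag{3}$$

(i) The last condition in (2) gives $(\mu-\mu')(v-v')\ge0$, so $\mu G+\mu'G'\le0$. This proves the claim unless $\mu=\mu'=0$. In that case $p=p'$ and $G+G'=0$.

(ii) Let $p^*,\mu^*,v^*$ belong to the projection, so that $v^*\le0$ and $\mu^*v^*=0$. The eigenvalues of $B$ divide $[0,\infty)$ into at most $m+1$ closed intervals. Query one of them. If $v=0$, or if $v<0$ and $\mu_1=0$, then $p=p^*$.

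For the other cases use (3) with $f'=f$. Then $G,G'\ge0$, so $(\mu-\mu^*)(v-v^*)<0$ whenever $v\ne v^*$. If $v>0$, this gives $\mu^*>\mu=\mu_2$. If $v<0$ and $\mu_1>0$, then $\mu^*=0$ or $v^*=0$, and in both cases $\mu^*<\mu=\mu_1$. Binary search over the intervals proves (ii). $\square$

The restriction on eigenvalues in Definition 2 is used in the next lemma.

**Lemma 3.** *Let $(B,w,\mathcal I)$ be a clamped query in $\mathbb R^m$, $m\ge2$, and put $\Sigma=\{\sigma\in[0,\infty):\mu_1/m^2\le\sigma\le m^2\mu_2\}$. Let $J_\sigma=B(B+\sigma I)^{-1}$. For a subspace $E$, let $P_\sigma$ be the orthogonal projector onto $(B+\sigma I)^{-1}E$. Then*
$$\sum_l\sup_{\sigma\in\Sigma}\|P_\sigma e_l\|^2\lesssim\dim E\cdot\ln m,\qquad \sum_{l,q}\sup_{\sigma\in\Sigma}(J_\sigma)_{lq}^2\lesssim m\ln m .$$

**Proof.** The case $\mu_2=0$ is immediate. Otherwise let $\Pi$ be the spectral projector of $B$ for the eigenvalues above $\mu_1$, all of which are at least $\mu_2$. For $\sigma>0$,
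$$\phi(\sigma):=\|J_\sigma-\Pi\|\le\frac{\mu_1}{\mu_1+\sigma}+\frac{\sigma}{\mu_2+\sigma},\qquad\text{so}\qquad\int_\Sigma\phi(\sigma)\frac{d\sigma}{\sigma}\le2\ln(1+m^2).$$
Replace $E$ by $\Pi E+(I-\Pi)E$. This at most doubles its dimension, does not decrease $\|P_\sigma e_l\|$, and makes $P_\sigma$ commute with $\Pi$.

Let a dot denote $\sigma\,d/d\sigma$. The matrix $Z=(B+\sigma I)^{-1}$ satisfies $\dot Z=(J-I)Z$. The formula for the derivative of a projector therefore gives
$$\dot P=(I-P)(J-\Pi)P+P(J-\Pi)(I-P).$$
The trace norm of this matrix is at most $2\phi\dim E$, so $\sum_l|\dot P_{ll}|\le2\phi\dim E$. Also $\dot J=-J(I-J)$ has norm at most $\phi$, so $\sum_{l,q}|2J_{lq}\dot J_{lq}|\le2m\phi$.

Now $\|Pe_l\|^2=P_{ll}$, $\sum_lP_{ll}=\dim E$ and $\sum_{l,q}J_{lq}^2\le m$. Bound each supremum by the value at one fixed point of $\Sigma$ plus the total variation, and sum. $\square$

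## 3. The Lower Bound

Throughout this section, $m$ exceeds a sufficiently large absolute constant and $m\le R/\varepsilon\le e^{\sqrt m}$. The hard instance is built as follows.

**(P₁)** Put
$$k=40\lceil\log_2m\rceil,\qquad\tau=\frac{k^3}{\sqrt m},\qquad r_t=(1-\tau)^t,\qquad n=\Big\lfloor\frac{\ln(R/\varepsilon)}{8\tau}\Big\rfloor .$$
Then $n\le m/(8k^3)$ and $r_n^2\ge e^{-4\tau n}\ge\sqrt{\varepsilon/R}$. Moreover $n/k\to\infty$ as $m\to\infty$.

**(P₂)** Draw *blocks* $S_1,\dots,S_n$, each an ordered list of $2k$ indices, uniformly and without replacement from $\{1,\dots,m-1\}$. At least $m/2$ indices always remain unused. Let $S_t^+$ and $S_t^-$ be the two halves of $S_t$, with first elements $i_t$ and $j_t$. Put
$$\zeta_t=\mathbf 1_{S_t^+},\qquad\chi_t=\mathbf 1_{S_t^-},\qquad a_t=\zeta_t-e_{j_t},\qquad b_t=\chi_t-e_{i_t},\qquad a_{n+1}=b_{n+1}=0 .$$

**(P₃)** For $1\le t\le n+1$, put
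$$c_t=r_ta_t+4\sum_{q<t}r_q\zeta_q,\qquad d_t=r_tb_t+4\sum_{q<t}r_q\chi_q .$$
Define $K_{tt}=r_t^2$ for $t\le n$, $K_{n+1,n+1}=0$, and
$$K_{st}=\tfrac18r_s(r_s+r_t),\qquad K_{ts}=4r_s^2-K_{st}\qquad(s<t).$$
For $t\le n$ we have $\langle a_t,b_t\rangle=-2$ and $\langle a_t,\chi_t\rangle=\langle\zeta_t,b_t\rangle=-1$. Hence
$$K_{st}+K_{ts}=-\langle c_s,d_t\rangle\qquad\text{for all }s,t.\tag{4}$$

**(P₄)** Let $\Delta_T$ be the set of probability vectors supported on $\{1,\dots,T\}$. For such vectors $\gamma,\nu$, write
$$c(\gamma)=\sum_s\gamma_sc_s,\qquad d(\nu)=\sum_t\nu_td_t,\qquad X=\sum_s\gamma_sr_s,\qquad Y=\sum_t\nu_tr_t .$$
For $1\le T\le n+1$, define
$$f_T(x)=\min_{\gamma\in\Delta_T}\max_{\nu\in\Delta_T}\mathcal L(x,\gamma,\nu),\qquad\mathcal L=\frac{Y}{2X}\|x-c(\gamma)\|^2+\langle d(\nu),x\rangle+\sum_{s,t}\gamma_s\nu_tK_{st}.$$

The function $\mathcal L$ is jointly convex in $(x,\gamma)$ and linear in $\nu$. Hence $f_T$ is finite and convex. For $T\le n$ it depends only on $S_1,\dots,S_T$.

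The hard function is $f=f_{n+1}$. Taking $\gamma=e_{n+1}$ and using (4) gives
$$c_{n+1}\ge0,\qquad f(c_{n+1})\le\max_t(-K_{t,n+1})=0.\tag{5}$$

To a triple $(\gamma,\nu,\eta)$ with $\eta\in\mathbb R^{m-1}$ we attach
$$x=c(\gamma)+X\eta,\qquad g=d(\nu)+Y\eta,\qquad N=(1+\|\eta\|^2)^{1/2},$$
$$U_t=\langle x,d_t\rangle+\tfrac12Xr_t\|\eta\|^2+\sum_s\gamma_sK_{st},\qquad V_s=\langle g,c_s\rangle+\tfrac12Yr_s\|\eta\|^2+\sum_t\nu_tK_{ts}.$$
We call the triple a *$T$-state* if $\gamma,\nu\in\Delta_T$, the vector $\nu$ is supported on the maximizers of $(U_t)_{t\le T}$, and $\gamma$ is supported on the maximizers of $(V_s)_{s\le T}$. These definitions are invariant under the exchange
$$(x,\gamma,X,U,c,a,\zeta,i)\longleftrightarrow(g,\nu,Y,V,d,b,\chi,j).\tag{6}$$

**Lemma 4.** *We have $g\in\partial f_T(x)$ if and only if $(x,g)$ is attached to a $T$-state. For such a state,*
$$f_T(x)=\max_{t\le T}U_t,\qquad\langle g,x\rangle-f_T(x)=\max_{s\le T}V_s .$$

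**Proof.** The inclusion holds exactly when some pair $(x,\gamma)$ minimizes $\max_{t\le T}\mathcal L(x,\gamma,e_t)-\langle g,x\rangle$ over $\mathbb R^{m-1}\times\Delta_T$. This is a maximum of finitely many smooth convex functions. So a pair is optimal exactly when there is a probability vector $\nu$ on the active indices such that $\nabla_x\mathcal L=g$ and $\gamma$ is supported on the minimizers of $\partial\mathcal L/\partial\gamma_s$.

Put $\eta=(x-c(\gamma))/X$. Then $\mathcal L(x,\gamma,e_t)=U_t$ and $\nabla_x\mathcal L=d(\nu)+Y\eta$. By (4),
$$\frac{\partial\mathcal L}{\partial\gamma_s}=-Y\langle\eta,c_s\rangle-\tfrac12Yr_s\|\eta\|^2+\sum_t\nu_tK_{st}=-V_s .$$
This proves the equivalence and the first formula. The second follows from $\sum_t\nu_tU_t+\sum_s\gamma_sV_s=\langle g,x\rangle$, which is a consequence of (4) and $XY\|\eta\|^2=\langle x-c(\gamma),g-d(\nu)\rangle$. $\square$

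For a $T$-state with $T\le n$, put
$$\alpha=\gamma_Tr_T/X\in[0,1],\qquad\beta=\nu_Tr_T/Y\in[0,1].$$
On all coordinates outside $S_1,\dots,S_{T-1}$ we have $x=X(\eta+\alpha a_T)$ and $g=Y(\eta+\beta b_T)$. We call the state *blocked* if both of the following hold:
$$\langle\eta+\alpha a_T,\,3\chi_T+e_{i_T}\rangle\le\tfrac34\alpha+\tfrac1{16}\tau N^2,\tag{7}$$
$$\langle\eta+\beta b_T,\,3\zeta_T+e_{j_T}\rangle\le\tfrac34\beta+\tfrac1{16}\tau N^2.\tag{8}$$
The next lemma shows that a blocked state does not feel the later blocks, provided $\eta$ is small on them.

**Lemma 5.** *Let $T\le n$. Suppose that a $T$-state is blocked and that*
$$\sum_{q=T+1}^{T+\ell}\|\eta_{S_q}\|_1\le\frac{\ell\tau N}{64}\qquad(1\le\ell\le n-T).\tag{9}$$
*Then $g\in\partial f(x)$, $f(x)=f_T(x)$, and*
$$f(x)\ge\langle d_{n+1},x\rangle+r_n^2/8.\tag{10}$$

**Proof.** Let $T<t\le n+1$. By (P₃),
$$\sum_s\gamma_s(K_{st}-K_{sT})=-\tfrac18X(r_T-r_t)-\tfrac34\alpha Xr_T,$$
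$$d_t-d_T=r_T(3\chi_T+e_{i_T})+4\sum_{T<q<t}r_q\chi_q+r_tb_t .$$
Together with (7), and with $S_{n+1}=\emptyset$, these give
$$\frac{U_t-U_T}{X}\le\frac{\tau N^2}{16}r_T+4\sum_{T<q\le t}r_q\|\eta_{S_q}\|_1-\frac{N^2}{8}(r_T-r_t).$$
Since $r_q$ decreases, (9) and summation by parts bound the middle term by $\frac1{16}\tau N^2\sum_{T<q\le t}r_q$. The number $r_T-r_t=\tau\sum_{T\le q<t}r_q$ is at least $\tau r_T$ and at least $\tau\sum_{T<q\le t}r_q$. Hence $U_t\le U_T$.

By (6) and (8), also $V_t\le V_T$. The triple is therefore an $(n+1)$-state, and Lemma 4 gives the first two claims. Finally, $f(x)\ge U_{n+1}$ and $K_{s,n+1}\ge r_n^2/8$ for $s\le n$. This gives (10). $\square$

We next show that the scales active in a state are comparable.

**Lemma 6.** *Consider a $T$-state with $T\le n$ and $N\le\sqrt m$. If $\nu_t>0$, then $r_t\le m^2X$. If $\gamma_s>0$, then $r_s\le m^2Y$. In particular, $m^{-2}\le Y/X\le m^2$.*

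**Proof.** By (6) it suffices to prove the first claim. It is clear for $t=T$, so let $t<T$. By (4),
$$U_t=X\langle\eta,d_t\rangle+\tfrac12Xr_t\|\eta\|^2-\sum_s\gamma_sK_{ts}.$$
Since $U_t\ge U_T$ and $\|d_t-d_T\|\le4\sqrt m\,r_t$, we obtain
$$\sum_s\gamma_s(K_{ts}-K_{Ts})\le\tfrac92mXr_t .$$
For $s<t$ we have $K_{ts}-K_{Ts}=-r_s(r_t-r_T)/8$. For $t\le s\le T$ we have $K_{ts}\ge r_t^2/8$ and $K_{Ts}\le4r_s^2$. In both cases $K_{ts}-K_{Ts}\ge r_t^2/8-4r_sr_t$. Thus $r_t\le(36m+32)X\le m^2X$. $\square$

**Lemma 7.** *Fix $T\le n$, the blocks $S_1,\dots,S_{T-1}$, and a clamped query. Let $S,S'$ be disjoint choices of the $T$-th block, with vectors $a,b$ and $a',b'$. For each choice take a $T$-state whose pair $(x,g)$ occurs in (2). Then*
$$\tfrac12\|\eta-\eta'\|^2\le\max\{\Phi,\Phi'\},\qquad\Phi=2\alpha'\beta+\beta\langle\eta',b-b'\rangle+\alpha'\langle\eta,a'-a\rangle,$$
*where $\Phi'$ is obtained by exchanging the primed and unprimed objects.*

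**Proof.** Let $G$ be as in Lemma 2, for the two versions of $f_T$. By Lemma 4 and (4),
$$\begin{aligned}G&\ge\sum_t\nu_tU_t'+\sum_s\gamma_s'V_s-\langle g,x'\rangle\\&=\tfrac12X'Y\|\eta-\eta'\|^2+\langle x',d'(\nu)-d(\nu)\rangle+Y\langle\eta,c(\gamma')-c'(\gamma')\rangle .\end{aligned}$$
Here $d'(\nu)-d(\nu)=Y\beta(b'-b)$ and $c(\gamma')-c'(\gamma')=X'\alpha'(a-a')$. Also $x'=X'(\eta'+\alpha'a')$ on $S\cup S'$, and $\langle a',b'-b\rangle=-2$. Therefore
$$G\ge X'Y\big(\tfrac12\|\eta-\eta'\|^2-\Phi\big).$$
The same holds for $G'$ with the roles exchanged. Lemma 2(i) completes the proof. $\square$

The following proposition is the central step.

**Proposition 1.** *Fix $T\le n$, the blocks $S_1,\dots,S_{T-1}$, and a clamped query $(B,w,\mathcal I)$. For each value $S$ of $S_T$, choose a solution of (2) for $f_T$ and a corresponding $T$-state. This state is blocked with probability at least $1/3$.*

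**Proof.** We omit the index $T$ from $a,b,\zeta,\chi,i,j$ and use the notation of Lemma 3. Put $\delta=k^{5/2}/\sqrt m$. Since $\tau/\delta=\sqrt k\to\infty$, it suffices to prove (7) and (8) with $O(\delta N)$ in place of $\tau N^2/16$.

*Step 1: the diagonal of $J$.* We claim that, with probability at least $9/20$, the matrix $J=J_\sigma$ satisfies for all $\sigma\ge0$
$$J_{jj}-J_{ii}\le\tfrac12,\qquad J_{jj}\le2\sum_{l\in S^+}J_{ll}+\tfrac1m,\qquad1-J_{ii}\le2\sum_{l\in S^-}(1-J_{ll})+\tfrac1m.\tag{11}$$
Each $J_{ll}$ decreases strictly and continuously from $1$ to $0$. Let $\sigma_l(u)$ be the point where it equals $u$. The first inequality holds if $\sigma_i(\frac12)\ge\sigma_j(\frac12)$, which has probability at least $1/2$.

The second holds if $\sigma_j(u)\le\max_{l\in S^+}\sigma_l(u)$ for $u=2^{-1},\dots,2^{-\lceil\log_2m\rceil}$. Indeed, if $J_{jj}>1/m$, then $u\le J_{jj}\le2u$ for one of these values, and then $J_{ll}\ge u$ for some $l\in S^+$. By exchangeability, the condition fails for each $u$ with probability at most $1/(k+1)$. So the second inequality fails with probability at most $1/40$. The same argument applies to the increasing functions $1-J_{ll}$, and the claim follows.

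*Step 2: comparison blocks.* Let $E_0$ be the span of $w$, $e_m$, $c_T-r_Ta$, $d_T-r_Tb$, and all $c_t,d_t$ with $t<T$ and $r_t\le m^6r_T$. This space does not depend on $S$, and $\dim E_0\lesssim k/\tau$.

Let $S'$ be an independent copy of $S$. Put $E_1=E_0+\mathbb R\eta'$ and $E=E_1+BE_1$, and define $P_\sigma$ from $E$ as in Lemma 3. Call the pair $(S,S')$ *typical* if $S\cap S'=\emptyset$ and
$$\|\eta'_S\|_1\lesssim\frac{kN'}{\sqrt m},\qquad\|\eta_{S'}\|_1\lesssim\frac{kN}{\sqrt m},\tag{12}$$
$$\sum_{l\ne q\in S}\sup_{\sigma\in\Sigma}|(J_\sigma)_{lq}|\lesssim\delta,\qquad\sum_{l\in S}\sup_{\sigma\in\Sigma}\|P_\sigma e_l\|\lesssim\sqrt{\delta/k}.\tag{13}$$

The blocks intersect with probability $O(k^2/m)$. Given one block, each index of the other is uniform on a set of size at least $m/2$. By Cauchy–Schwarz, the bounds (12) hold in conditional expectation. By Cauchy–Schwarz and Lemma 3, the conditional expectations of the sums in (13), given $S'$, are
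$$O\big(k^2\sqrt{k/m}\big)=O(\delta)\qquad\text{and}\qquad O\big(k\sqrt{k^2/(\tau m)}\big)=O\big(\sqrt{\delta/k}\big).$$
By Markov's inequality, we can fix the constants in (12) and (13) so that a pair is typical with probability at least $1-10^{-3}$.

Consider the three statistics
$$D_0=\alpha+\beta,\qquad D_1=\beta+|\langle\eta,a\rangle|,\qquad D_2=\alpha+|\langle\eta,b\rangle| .$$
Outside a set of $S$ of probability at most $1/20$, the conditional probability that $(S,S')$ is not typical is below $1/50$. For each $e\in\{0,1,2\}$, the set of $S$ with $\Pr(D_e'\le D_e\mid S)\le1/50$ has probability at most $1/50$.

Thus, with probability at least $\frac9{20}-\frac1{20}-\frac3{50}>\frac13$, the block $S$ satisfies (11) and has, for each $e$, a typical partner $S'$ with $D_e'\le D_e$. Fix such an $S$. We show that its state is blocked.

*Step 3: distance to a partner.* For a typical pair, Lemma 7 and $\|a\|=\|b\|=\sqrt{k+1}$ give
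$$\|\eta-\eta'\|^2\lesssim\sqrt k\,(D_0+D_0')(N+N').\tag{14}$$
Since $|N-N'|\le\|\eta-\eta'\|$ and $D_0,D_0'\le2$, it follows that $N'\lesssim\sqrt kN$. By (12),
$$\|\eta'_S\|_1+\|\eta_{S'}\|_1\lesssim\delta N.\tag{15}$$
The formula for $\Phi$ also gives
$$\Phi\lesssim\sqrt kN'D_1+\|\eta_{S'}\|_1,\qquad\Phi\lesssim\sqrt kND_2'+\|\eta_S'\|_1,$$
and the exchanged bounds hold for $\Phi'$. Hence, for $e\in\{1,2\}$ and a typical partner with $D_e'\le D_e$,
$$\|\eta-\eta'\|^2\lesssim kN(D_e+\delta).\tag{16}$$

*Step 4: two easy cases.* Since $\langle a,3\chi+e_i\rangle=\langle b,3\zeta+e_j\rangle=-2$, the left sides of (7) and (8) are at most $3\|\eta_S\|_1$.

If $N>\sqrt m$, then $3\|\eta_S\|_1\le3\sqrt{2k}\,N\le\tau N^2/16$, and the state is blocked.

If $D_0<1/m$, take a typical partner with $D_0'\le D_0$. Then (14) gives $\|\eta-\eta'\|^2\lesssim kN/m$. With (15) we get $\|\eta_S\|_1\lesssim\delta N$, and again the state is blocked.

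*Step 5: the remaining case.* Suppose that $N\le\sqrt m$ and $\alpha+\beta\ge1/m$. Then $\min\{X,Y\}\le2mr_T$. By Lemma 6, every $t$ in the support of $\gamma$ or $\nu$ has $r_t\le m^6r_T$, and $\sigma:=\mu Y/X$ lies in $\Sigma$. Consequently
$$p-X(\eta+\alpha a)\in E_0,\qquad(g,-1)-Y(\eta+\beta b)\in E_0 .$$
Equation (2) now gives $B(\eta+\alpha a)+\sigma(\eta+\beta b)\in E_0+BE_0$. With $J=J_\sigma$, this says
$$\eta=-\alpha Ja-\beta(I-J)b+\omega,\qquad\omega\in(B+\sigma I)^{-1}(E_0+BE_0).\tag{17}$$

We prove (8). Put $\Theta=\sum_{l\in S^+}J_{ll}$ and $\Lambda=\alpha\Theta+\beta$. By (17), $\eta+\beta b=J(\beta b-\alpha a)+\omega$. Separate the diagonal of $J$, and use (13) and then (11):
$$\begin{aligned}\langle\eta+\beta b,3\zeta+e_j\rangle-\tfrac34\beta&\le\alpha(J_{jj}-3\Theta)+\beta\big(J_{jj}-3J_{ii}-\tfrac34\big)+3\|\omega_S\|_1+O(\delta)\\&\le-\tfrac14\Lambda+3\|\omega_S\|_1+O(\delta).\end{aligned}\tag{18}$$

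It remains to bound $\omega_S$. From (11), (13) and $0\preceq J\preceq I$,
$$\|Ja\|^2\le\langle a,Ja\rangle\le3\Theta+O(\delta),\qquad|\langle a,(I-J)b\rangle|\le2+O(\delta).$$
Hence (17) gives
$$\|\eta-\omega\|^2\lesssim k(\Lambda+\delta),\qquad D_1\lesssim\Lambda+\|\omega_S\|_1+\delta .$$
Take a typical partner with $D_1'\le D_1$. By (16),
$$\|\omega-\eta'\|^2\lesssim kN(\Lambda+\|\omega_S\|_1+\delta).$$
Both $\omega$ and $\eta'$ lie in $(B+\sigma I)^{-1}E$, so $|(\omega-\eta')_l|\le\|P_\sigma e_l\|\,\|\omega-\eta'\|$ for every $l$. By (13) and (15),
$$\|\omega_S\|_1\lesssim\delta N+\sqrt{\delta N(\Lambda+\|\omega_S\|_1+\delta)} .$$
Young's inequality gives $\|\omega_S\|_1\le\frac1{13}(\Lambda+\|\omega_S\|_1)+O(\delta N)$, and so $\|\omega_S\|_1\le\Lambda/12+O(\delta N)$. Substitution into (18) proves (8).

The relations (11), (13), (16) and (17) are invariant under (6) combined with $\alpha\leftrightarrow\beta$, $J\leftrightarrow I-J$ and $D_1\leftrightarrow D_2$. The same argument therefore proves (7). $\square$

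Condition (9) may fail for some of the queries, so a union bound over a whole run is not enough. We instead simulate the run and undo part of it whenever a failure is discovered.

**Proposition 2.** *Let a deterministic procedure make clamped queries to $f$. With probability at least $9/10$, each of its first $\lfloor n/5\rfloor$ answers $p=(x,h)$ satisfies (10).*

**Proof.** Extend the procedure arbitrarily so that it prescribes a next query after every finite list of answers. We define stages $T=1,\dots,n$. Stage $T$ starts from a set $\mathcal A_T\subset\{1,\dots,T-1\}$ determined by $S_1,\dots,S_{T-1}$.

Give the procedure the answers of the stages in $\mathcal A_T$, in increasing order, and take its next query. Then reveal $S_T$, answer this query for $f_T$, and select a $T$-state by a fixed rule. Let $\ell_T$ be the least $\ell$ for which (9) fails for this state, and put $\ell_T=0$ if there is none. If $\ell_T>0$, call $[T,T+\ell_T]$ a *cancelled interval*.

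For $T\le n+1$, define $\mathcal A_T$ as the set of stages $t<T$ whose state is blocked and which lie in no cancelled interval with right endpoint below $T$. This set is indeed determined by $S_1,\dots,S_{T-1}$.

If $t\in\mathcal A_{n+1}$, then
$$\mathcal A_t=\mathcal A_{n+1}\cap\{1,\dots,t-1\}.\tag{19}$$
Indeed, an element of $\mathcal A_t\setminus\mathcal A_{n+1}$ would lie in a cancelled interval with right endpoint at least $t$, and that interval would contain $t$.

Every stage in $\mathcal A_{n+1}$ is blocked and satisfies (9). By Lemma 5 and (2), its answer is the correct answer for $f$, and it satisfies (10). By (19) and induction, these stages reproduce the first $|\mathcal A_{n+1}|$ queries and answers of the actual run on $f$. It remains to count them.

The query at stage $T$ is fixed before $S_T$ is drawn. By Proposition 1, each stage is blocked with conditional probability at least $1/3$. Chebyshev's inequality for martingales shows that at least $n/4$ stages are blocked, except with probability $O(1/n)$.

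Next fix $T$, and for $q>T$ put $Z_q=\|\eta_{S_q}\|_1/N$, using the state of stage $T$. Given $S_1,\dots,S_{q-1}$, the second moment of $Z_q$ is at most $8k^2/m$. Its conditional mean is therefore at most $\tau/128$.

If $2^u\le\ell_T<2^{u+1}$, then the martingale formed from the centered $Z_q$ exceeds $2^u\tau/128$ within $2^{u+1}$ steps. Doob's maximal inequality gives
$$\Pr(2^u\le\ell_T<2^{u+1})\lesssim\frac{k^2}{2^um\tau^2}=\frac{1}{2^uk^4}.$$
There are $O(k)$ relevant values of $u$, so $\mathbb E\ell_T\lesssim k^{-3}$.

The cancelled intervals cover at most $2\sum_T\ell_T$ stages. By Markov's inequality, this number is at most $n/20$ except with probability $O(k^{-3})$. Hence $|\mathcal A_{n+1}|\ge n/4-n/20=n/5$ with probability at least $9/10$. $\square$

**Theorem 1.** *There are absolute constants $\kappa_0>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $m\le R/\varepsilon\le e^{\sqrt m}$, and let $H_1=H_2=\mathbb R^m$, $A=I$ and $Q=\mathbb R^m_+$. There is a probability distribution on finitely many closed convex sets $C$, each with $\operatorname{dist}(0,\Omega)\le R$, such that every projection method using at most*
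$$\kappa_0\,\frac{\sqrt m\,\ln(R/\varepsilon)}{\ln^4m}$$
*projections returns an $\varepsilon$-solution with probability at most $1/10$. In particular, each such method fails with probability at least $9/10$ on some fixed set $C$.*

**Proof.** Put $\varrho^2=1+16k/\tau$. Then $\|c_{n+1}\|^2=\|d_{n+1}\|^2\le\varrho^2-1$, and $\varrho^2<\sqrt m/16$. Define
$$C=\frac R\varrho\,\{(x,-h):h\ge f(x)\}.$$
By (5), the point $(R/\varrho)(c_{n+1},0)$ belongs to $C\cap Q$ and has norm at most $R$. After a known linear change of variables, projections onto $C$ are projections onto $\operatorname{epi}f$.

Fix the seed of the method, and append one Euclidean projection of its output onto $C$. By Lemma 2(ii), each projection can be replaced by at most $k$ clamped queries. If $\kappa_0$ is small enough, (P₁) shows that the total number of these queries is at most $\lfloor n/5\rfloor$.

By Proposition 2, with probability at least $9/10$ the last projection has the form $\bar p=(R/\varrho)(x,-h)$ with
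$$h\ge f(x)\ge\langle d_{n+1},x\rangle+r_n^2/8 .$$
The vector $(d_{n+1},1)$ is nonnegative and has norm at most $\varrho$. Its inner product with $\bar p$ is at most $-Rr_n^2/(8\varrho)$. Therefore
$$\operatorname{dist}(\bar p,Q)\ge\frac{Rr_n^2}{8\varrho^2}>\frac{2R\sqrt{\varepsilon/R}}{\sqrt m}\ge2\varepsilon .$$
The Euclidean projection of an $\varepsilon$-solution onto $C$ lies within $2\varepsilon$ of $Q$. So the output was not an $\varepsilon$-solution. The distribution of $C$ does not depend on the method or its seed, and averaging over the seed completes the proof. $\square$

**Corollary 1.** *Let $m$ be sufficiently large and $e^{-\sqrt m}\le\varepsilon\le1/m$. There is a random convex function $f:\mathbb R^{m-1}\to\mathbb R$ with $\min_{x\ge0}f(x)=0$ and the following property. Let a randomized algorithm evaluate $f$, or the map*
$$(B,w)\mapsto\operatorname*{argmin}_x\big\{f(x)+\tfrac12\|x-w\|_B^2\big\},$$
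*at most $\kappa_1\sqrt m\ln(1/\varepsilon)/\ln^3m$ times, where $\kappa_1>0$ is an absolute constant. Then it finds $x\ge0$ with $f(x)\le\varepsilon f(0)$ with probability at most $1/10$.*

**Proof.** Use the function above with $R=1$. Taking $\nu=e_{n+1}$ shows that $f\ge0$ on the orthant, so the minimum is $0$ by (5). Taking $\gamma=e_1$ gives $f(0)\le k+2$.

A proximal evaluation is a clamped query with matrix $\operatorname{diag}(B,1)$ and $\mathcal I=\{1\}$. A function evaluation is a clamped query with $\mathcal I=\{0\}$. Fix the seed and append an evaluation of $f$ at the output. By Proposition 2, with probability at least $9/10$ the output satisfies (10). If it is also nonnegative, then
$$f(x)\ge\sqrt\varepsilon/8\ge\varepsilon\sqrt m/8>\varepsilon f(0).\qquad\square$$

**Remark 1.** The pre-conditioners in Theorem 1 may be dense, and their condition numbers are unrestricted. The theorem applies to (1), with one projection per iteration, and to its variants with more inertial terms, other stepsizes, or adaptive and random pre-conditioners.

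## 4. A Matching Algorithm

We now adapt short-step path following [7,8] to the SFP. The proof is included to show that Theorem 1 is nearly sharp in the same model.

Let $H_1$ be a real Hilbert space, $A:H_1\to\mathbb R^m$, and $Q=\bar y+\mathbb R^m_+$. Assume that $\operatorname{dist}(0,\Omega)\le R$ and $L:=R\|A\|+\|\bar y\|>0$. Replacing $(C,A,\bar y)$ by $(C/R,RA/L,\bar y/L)$ reduces the problem to $R=L=1$, and the algorithm is stated in these units. Products, quotients and square roots of vectors are taken coordinatewise.

---

**Algorithm 1** Path following with pre-conditioned projections

**Step 0.** Put $\vartheta=1/(3\sqrt m)$, $\lambda=64m$, $s=\lambda^{-1/2}\mathbf 1$ and $x=P_C(A^*s)$.

**Step 1.** Compute
$$y=Ax-\bar y+\lambda s,\quad\lambda'=(1-\vartheta)\lambda,\quad D=\operatorname{diag}\frac{s}{y+\lambda's},\quad u=\frac{\mathbf 1+ys+\bar ys}{y+\lambda's},$$
$$B=I+A^*DA,\qquad x'=P_C^B(B^{-1}A^*u),\qquad s'=u-DAx' .$$
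Replace $(x,s,\lambda)$ by $(x',s',\lambda')$ and repeat Step 1.

---

**Theorem 2.** *Under these assumptions, Algorithm 1 is well defined for every closed convex set $C$. In the original units, the point $x_t\in C$ obtained after $t+1$ projections satisfies*
$$\operatorname{dist}(Ax_t,Q)\le10mL\,e^{-t/(6\sqrt m)} .$$

**Proof.** We prove by induction that
$$x=P_C(A^*s),\qquad y,s>0,\qquad\|ys-\mathbf 1\|\le\tfrac14.\tag{20}$$
Initially $\|s\|=1/8$, so $\|x\|\le9/8$ and $\|Ax-\bar y\|\le9/8$. Thus $\|ys-\mathbf 1\|\le9/64$, and (20) holds.

Assume (20), and take $z\in\Omega$ with $\|z\|\le1$. By Lemma 1,
$$\langle Ax-\bar y,s\rangle\ge\langle x-z,A^*s\rangle\ge\langle x-z,x\rangle\ge-\tfrac14 .$$
Since $\langle y,s\rangle\le5m/4$, it follows that
$$\lambda\|s\|^2\le3m/2.\tag{21}$$

Put $y'=Ax'-\bar y+\lambda's'$, $\Delta y=y'-y$ and $\Delta s=s'-s$. Since $A^*u-Bx'=A^*s'-x'$, Lemma 1 gives $x'=P_C(A^*s')$. The definition of $s'$ gives
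$$s\Delta y+y\Delta s=\mathbf 1-ys .$$
Monotonicity of $P_C$ and (21) yield
$$\langle\Delta y,\Delta s\rangle\ge\lambda'\|\Delta s\|^2-\vartheta\lambda\|s\|\|\Delta s\|\ge-\frac{\vartheta^2\lambda\|s\|^2}{4(1-\vartheta)}\ge-\frac1{16}.$$

Let $\xi_1=\Delta y\sqrt{s/y}$ and $\xi_2=\Delta s\sqrt{y/s}$. Then $\xi_1+\xi_2=(\mathbf 1-ys)/\sqrt{ys}$, so
$$\|\xi_1\|^2+\|\xi_2\|^2\le\tfrac1{12}+\tfrac18=\tfrac5{24}.$$
Hence $\|y's'-\mathbf 1\|=\|\xi_1\xi_2\|\le5/48$. Moreover, all entries of $\Delta y/y=\xi_1/\sqrt{ys}$ and $\Delta s/s=\xi_2/\sqrt{ys}$ have modulus below $1$, so $y',s'>0$. This proves (20) at the next step.

Finally, $y>0$ and (21) give $\operatorname{dist}(Ax,Q)\le\lambda\|s\|\le\sqrt{3m\lambda/2}$. After $t$ repetitions of Step 1 we have $\lambda\le64m\,e^{-t/(3\sqrt m)}$, and the estimate follows. $\square$

**Remark 2.** For $A=I$ and $Q=\mathbb R^m_+$, we have $L=R$ and the pre-conditioners of Algorithm 1 are diagonal. Let $\mathcal N$ be the least number of projections with which some randomized method finds an $\varepsilon$-solution with probability at least $1/2$, for every closed convex $C$ with $\operatorname{dist}(0,\Omega)\le R$. For $m\ge m_0$ and $m\le R/\varepsilon\le e^{\sqrt m}$, Theorems 1 and 2 give
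$$\frac{\sqrt m\,\ln(R/\varepsilon)}{\ln^4m}\ \lesssim\ \mathcal N\ \lesssim\ \sqrt m\,\ln(R/\varepsilon).$$

## 5. Conclusions

For a general closed convex set $C$, with $A=I$ and $Q=\mathbb R^m_+$, the worst-case cost of the SFP is $\sqrt m$ pre-conditioned projections per digit of accuracy, up to a factor $\ln^4m$. This holds for large $m$ throughout the range $m\le R/\varepsilon\le e^{\sqrt m}$. In that range, no combination of inertia, adaptive stepsizes, dense pre-conditioners and randomization improves on deterministic path following by more than a polylogarithmic factor.

The result is asymptotic, and the threshold $m_0$ given by the proof is very large. We have not determined the exact logarithmic factor or the complexity for $R/\varepsilon>e^{\sqrt m}$. The lower bound counts individual projections rather than parallel rounds, and it makes no claim for affine $C$.

## References

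1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
4. Altıparmak, E.; Jolaoso, L.O.; et al. Pre-conditioning CQ algorithm for solving the split feasibility problem and its application to image restoration problem. *Optimization* **2025**, 3123–3141.
5. Zhang, Y.; Ma, X. A pre-conditioning CQ algorithm with double inertia and self-updated stepsizes for split feasibility problems in Hilbert spaces. MDPI, published 10 February **2026**.
6. Renegar, J. A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Program.* **1988**, *40*, 59–93.
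7. Kojima, M.; Mizuno, S.; Yoshise, A. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.* **1989**, *44*, 1–26.
8. Tran-Dinh, Q.; Kyrillidis, A.; Cevher, V. An inexact proximal path-following algorithm for constrained convex minimization. *SIAM J. Optim.* **2014**, *24*, 1718–1745.
9. Lee, Y.T.; Sidford, A. Solving linear programs with sqrt(rank) linear system solves. *arXiv* **2019**, arXiv:1910.08033.
10. Deza, A.; Nematollahi, E.; Terlaky, T. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.* **2008**, *113*, 1–14.
11. Allamigeon, X.; Gaubert, S.; Vandame, N. No self-concordant barrier interior point method is strongly polynomial. *arXiv* **2022**, arXiv:2201.02186.
12. Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. *arXiv* **2016**, arXiv:1605.08003.
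13. Braverman, M.; Hazan, E.; Simchowitz, M.; Woodworth, B. The gradient complexity of linear regression. *arXiv* **2019**, arXiv:1911.02212.
14. Pokutta, S. Lower bounds for randomized linear-oracle optimization over strongly convex sets. *arXiv* **2026**, arXiv:2610.13590.
15. Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complex.* **1994**, *10*, 451–463.
16. Bubeck, S.; Jiang, Q.; Lee, Y.T.; Li, Y.; Sidford, A. Complexity of highly parallel non-smooth convex optimization. *Adv. Neural Inf. Process. Syst.* **2019**, *32*.
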